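# Hyperbolic Sampling: Gaussian Tails for Global Aggregation at Nearly the Sample Size of MinMax Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Global aggregation estimates the sum of $n$ distributed vectors of length $m$ from a few sampled values per device. MinMax Sampling minimizes the maximum variance on each device, which bounds the variance of every global value by some $\sigma^2$. We ask how to sample and decode when the goal is a small maximum *error*.

We propose Hyperbolic Sampling, whose biased decoder has maximum error at most $\sigma\sqrt{2\ln(2m/\delta)}$ with probability $1-\delta$. No decoder of MinMax samples has this guarantee. If the devices share one parameter and have equal variance bounds, the expected sample size is at most $1+\ln(2m/\delta)/(6n)$ times that of MinMax Sampling. Without coordination, the factor is at most $9/8$.

We prove three converses, for signed inputs and independent devices whose sampling depends only on magnitudes.

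1. Our decoder is exactly minimax for two-sided exponential moments.
2. On any finite set of values, every scheme that samples values independently by fixed rules is matched by a hyperbolic rule or its threshold limit. The loss in sampling probabilities and maximum error is a factor $1+o(1)$ as $m/\delta\to\infty$.
3. There is a smallest fixed rule that gives Gaussian tails for every $n$ and every confidence level. It agrees with the MinMax rule $v^2/(v^2+C)$ exactly when $v^2\le\sqrt3\,C$.

## 1 INTRODUCTION

### 1.1 Background and Motivation

In global aggregation, device $i$ holds a vector $V_i$, and a central device estimates $V=\sum_iV_i$ from short summaries. MinMax Sampling, due to Zhao et al. [1], sends a value $v$ with probability $v^2/(v^2+C_i)$ and decodes it as $v+C_i/v$. The estimate is unbiased, and its variance is $C_i$. No unbiased sampling of the same expected size has a smaller maximum variance. Every global value then has variance at most $\sigma^2=\sum_iC_i$.

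Reporting the largest keys, or raising alarms, requires all $m$ estimates to be accurate at once. Gaussian noise of variance $\sigma^2$ would give a maximum error of about $\sigma\sqrt{2\ln m}$, but a variance bound alone gives only order $\sigma\sqrt m$. Large errors do occur, and [1] filters them with a heuristic called outlier elimination.

This raises the question we study: **what is the best outlier elimination, and which sampling rule should go with it?**

### 1.2 Limitations of Prior Art

**Variance-based schemes:** MinMax Sampling [1] and H-sampling [2] are designed around variance. Outlier elimination [1] and B-MinMax [3] change only the decoder. Section 3.3 shows that changing the decoder cannot give MinMax samples Gaussian tails.

**Threshold schemes:** Sending only the largest values gives a deterministic guarantee, but the error can grow linearly in $n$.

**Robust estimators:** Known tools can be combined to obtain Gaussian tails. Sample with probability $\min(1,v^2/C_i)$, and apply Catoni's influence function [4] to the estimates of values whose probability is below 1. This is the best baseline we know of. It sends up to twice as many values as MinMax Sampling, and it does not tell us how many are necessary.

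### 1.3 Our Proposed Algorithm

Hyperbolic Sampling has two versions. Both are easiest to describe through the *odds* $p/(1-p)$ of sending a value, which equal $v^2/C$ in MinMax Sampling.

The optimal version, $\mathrm{Hyp}_{opt}$, uses a shared parameter $\lambda$ and the odds
$$\frac{(\cosh\lambda v-\cosh\alpha)_+}{\sinh\alpha},\qquad \alpha=\frac{\lambda^2C}{2}.$$
The MinMax rule and the threshold rule are two limits of this family.

The adaptive version, $\mathrm{Hyp}_{adp}$, is based on the odds $2\sinh(v^2/2C)$. It needs no shared parameter, runs in linear time, and obeys a hard bound on the sample size.

Both versions use one closed-form decoder, which is tuned to the desired confidence level.

### 1.4 Main Contribution

- We obtain Gaussian error bounds with sharply reduced overhead. The baseline's factor 2 becomes $9/8$ without coordination (Theorems 3.7 and 3.8). With a shared $\lambda$ and equal $C_i$, it becomes $1+\ln(2m/\delta)/(6n)$ (Theorem 3.3).
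- For signed inputs, we find the exactly minimax decoder for exponential moments under every magnitude-based scheme with independent devices (Theorem 3.4).
- For signed inputs and fixed sampling rules, we show that the hyperbolic rules and their threshold limit are asymptotically optimal for maximum error on finite value sets (Theorem 3.6). We also determine the smallest rule with Gaussian tails at all levels (Theorem 3.8).

The results are theoretical, and we report no experiments.

## 2 PRELIMINARY

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $v_{i,j}$ | The $j$-th value on device $i$ |
| $v_j$ | The global value $\sum_i v_{i,j}$ |
| $p_{i,j}$ | The probability that $v_{i,j}$ is sent |
| $\bar p$ | $1-p$ |
| $C_i,\ \sigma^2$ | The parameter of device $i$, and $\sum_iC_i$ |
| $\delta,\ L$ | The failure probability, and $\ln(2m/\delta)$ |
| $\hat v_j,\ \tilde v_j$ | The outputs of our decoder and of an arbitrary decoder |

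**Definition 2.1. (Magnitude-based scheme)** Device $i$ draws a set of indexes and a header. Their joint law depends only on $|v_{i,1}|,\dots,|v_{i,m}|$. It sends the header and the chosen index–value pairs. Different devices draw independently. A *decoder* is any function of all the messages, possibly randomized.

This model includes both versions of MinMax Sampling, as well as top-$K$ sampling by magnitude.

**Definition 2.2. (Rule-based scheme)** Each value $v_{i,j}$ is sent independently with probability $p_i(|v_{i,j}|)$. The *rules* $p_i$ are fixed functions known to the decoder, and there is no header.

**Formalization of accuracy:** A scheme with decoder output $\tilde V$ is *$(R,\delta)$-accurate* if $\Pr[\|\tilde V-V\|_\infty>R]\le\delta$ on every allowed input.

**Two auxiliary functions:** For $x\ge0$ and $p\in[0,1]$, let
$$a(x,p)=\ln\Big(\bar p\cosh x+\sqrt{p^2+\bar p^2\sinh^2x}\Big).$$
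Then
$$a(x,0)=x,\qquad a(x,1)=0,\qquad e^{a}\ge\bar p\cosh x+p\ge1,\qquad e^a\ge\bar pe^x.\tag{1}$$
For $p>0$, define $h=h(x,p)\ge0$ by $p\sinh h=\bar p\sinh x$. Then $e^a=\bar p\cosh x+p\cosh h$, and therefore
$$e^{a}=\bar pe^{x}+pe^{-h}=\bar pe^{-x}+pe^{h}.\tag{2}$$

## 3 HYPERBOLIC SAMPLING

We first present $\mathrm{Hyp}_{opt}$ and prove its optimality. We then remove the shared parameter to obtain $\mathrm{Hyp}_{adp}$. Finally, we show that the MinMax rule cannot be kept.

### 3.1 Optimal Version

**Sampling process of $\mathrm{Hyp}_{opt}$:** Given $\lambda>0$ and $C_i>0$, let $\alpha_i=\lambda^2C_i/2$. Device $i$ sends each value independently, with odds
$$\frac{p_{i,j}}{\bar p_{i,j}}=\frac{(\cosh\lambda v_{i,j}-\cosh\alpha_i)_+}{\sinh\alpha_i}.\tag{3}$$
If $C_i=0$, it sends every non-zero value.

**Decoding process:** The *hyperbolic decoder* outputs
$$\hat v_j=\sum_{i:\ v_{i,j}\text{ sent}}\psi_\lambda(v_{i,j},p_{i,j}),\qquad
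\psi_\lambda(v,p)=v+\frac1\lambda\operatorname{arsinh}\Big(\frac{\bar p}{p}\sinh\lambda v\Big).\tag{4}$$
It applies to any magnitude-based scheme, since the probabilities can be put in the header if necessary.

**Limits of the rule:** As $\lambda\to0$ with $C_i$ fixed, (3) and (4) become MinMax Sampling. As $\lambda\to\infty$ with $\theta_i=\alpha_i/\lambda$ fixed, (3) sends exactly the values with $|v|>\theta_i$. We call this rule, decoded by plain summation, a *threshold scheme*. Its error is at most $\sum_i\theta_i$.

**Example of $\mathrm{Hyp}_{opt}$:** Let $C_i=1$ and $\lambda=0.3$. The value $0.1$ is never sent. The value $1$ is sent with probability $0.496$, against $0.5$ in MinMax Sampling. The value $30$ is missed with probability $1.1\times10^{-5}$, against $1.1\times10^{-3}$.

We begin with the error of the decoder.

**Theorem 3.1.** *In any magnitude-based scheme, let $A_j=\sum_ia(\lambda|v_{i,j}|,p_{i,j})$. Then $E[e^{\pm\lambda(\hat v_j-v_j)}]\le e^{A_j}$ for both signs, and*
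$$\Pr[|\hat v_j-v_j|\ge R]\le2e^{A_j-\lambda R}.$$

*Proof.* Consider one device, with value $v$ and probability $p$. Since $\psi_\lambda$ is odd in $v$, we may assume $v\ge0$. Let $x=\lambda v$.

If $p>0$, then $\lambda$ times the error is $-x$ with probability $\bar p$ and $h$ with probability $p$. By (2), both exponential moments equal $e^a$. If $p=0$, both are at most $e^x=e^a$.

Multiplying over the independent devices gives the first claim. Markov's inequality gives the second. □

**Lemma 3.2.** *For $\alpha>0$, we have $a(x,p)\le\alpha$ if and only if $p\sinh\alpha\ge\bar p(\cosh x-\cosh\alpha)$.*

*Proof.* The number $e^a$ is the larger root of $F(z)=z^2-2\bar pz\cosh x+2\bar p-1$. Since $F(1)\le0$, the smaller root is at most 1. So $a\le\alpha$ holds exactly when $F(e^\alpha)\ge0$. Finally,
$$\frac{F(e^\alpha)}{2e^\alpha}=p\sinh\alpha-\bar p(\cosh x-\cosh\alpha).\qquad\square$$

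Thus (3) is the smallest probability for which $a(\lambda|v_{i,j}|,p_{i,j})\le\alpha_i$.

**Theorem 3.3.** *Let all $C_i>0$, and let $\lambda=\sqrt{2L}/\sigma$. Then $\mathrm{Hyp}_{opt}$ is $(\sigma\sqrt{2L},\delta)$-accurate on all real inputs, and*
$$p_{i,j}\le\Big(1+\frac{LC_i}{6\sigma^2}\Big)\frac{v_{i,j}^2}{v_{i,j}^2+C_i}.$$

*Proof.* By Lemma 3.2, $A_j\le\sum_i\alpha_i=L$. For $R=\sigma\sqrt{2L}$ we have $\lambda R=2L$. Theorem 3.1 and a union bound give failure probability at most $2me^{-L}=\delta$.

For the second claim, assume $p=p_{i,j}>0$. Put $t=v_{i,j}^2/C_i$ and $y=\lambda|v_{i,j}|/2$, so that $y^2=\alpha_it/2$. Comparing power series gives $\sinh y\le ye^{y^2/6}$. Hence $\sinh^{-2}y\ge y^{-2}-1/3$, and
$$\frac1p\ge1+\frac{\alpha_i}{2\sinh^2y}\ge1+\frac1t-\frac{\alpha_i}6.$$
Therefore $p(1+1/t)\le1+\alpha_i/6$, where $\alpha_i=LC_i/\sigma^2$. □

**Cost of Gaussian tails (Theorem 3.3):** With equal $C_i$, the relative overhead is at most $L/(6n)$. For $n=500$, $m=2^{32}$ and $\delta=0.01$, this is below 1%.

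We now turn to lower bounds. All three converses use the following construction.

**Hard distributions:** Fix a magnitude-based scheme, a number $\lambda>0$ and an index $j$. Fix all magnitudes, and all signs outside coordinate $j$. Write $v_{i,j}=s_iu_i$ with $s_i=\pm1$ and $u_i\ge0$, and let $I_i$ indicate that this value is sent. Put
$$p_i=p_{i,j},\qquad x_i=\lambda u_i,\qquad a_i=a(x_i,p_i),\qquad h_i=h(x_i,p_i),\qquad A=\sum_ia_i.$$

Under $P^+$, the signs are independent of each other and of the sampling, with
$$P^+[s_i=\pm1]=\frac{e^{\pm h_i}}{2\cosh h_i}.$$
If $p_i=0$, we instead set $s_i=1$, and we read $I_ih_i$ as 0 and $\tanh h_i$ as 1. Define
$$Z_i=s_i\big((1-I_i)x_i-I_ih_i\big)-a_i,\qquad Z=\sum_iZ_i=\lambda(v_j-\hat v_j)-A.$$
By (1) and (2), $E[e^{Z_i}\mid s_i]=1$. So $dQ^+=e^Z\,dP^+$ defines a probability measure. Under $Q^+$ the devices remain independent, and each $s_i$ keeps its law. For $p_i>0$,
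$$Q^+[I_i=1,\ s_i=s]=\frac{p_ie^{-a_i}}{2\cosh h_i}\qquad\text{for both }s=\pm1.\tag{5}$$

Let $P^-$ and $Q^-$ be obtained by reversing all the signs $s_i$. Then
$$\frac{dQ^\pm}{dP^\pm}=e^{\pm\lambda(v_j-\hat v_j)-A}.\tag{6}$$
The messages are determined by $(I_i,s_iI_i)_i$ and by further randomness, whose conditional law given $(s,I)$ depends only on $I$. By (5), **the messages have the same law under $Q^+$ and $Q^-$.** We write $Q$ for this law, including the decoder's own coins.

**Theorem 3.4.** *Fix a magnitude-based scheme, the magnitudes of the input, and $\lambda>0$. For every decoder $\tilde v_j$, some choice of input signs has*
$$\max_\pm E\big[e^{\pm\lambda(\tilde v_j-v_j)}\big]\ge e^{A_j}.$$

*Proof.* Both $\hat v_j$ and $\tilde v_j$ are determined by the messages and the decoder's coins. By (6),
$$E_{P^+}\big[e^{\lambda(v_j-\tilde v_j)}\big]+E_{P^-}\big[e^{\lambda(\tilde v_j-v_j)}\big]
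=2e^{A}E_Q\big[\cosh\lambda(\tilde v_j-\hat v_j)\big]\ge2e^A.$$
One of the two terms is at least $e^A$, and that term is an average over choices of signs. □

**Optimality of the decoder (Theorem 3.4):** This matches Theorem 3.1 exactly, for every $n$. It holds even against decoders that know all the magnitudes.

Next we prove a lower bound on tail probabilities. By (5), $E_{Q^+}[s_iI_i]=0$, while $E_{Q^+}[s_i]=\tanh h_i$. Hence
$$\kappa_i:=E_{Q^+}[Z_i]=x_i\tanh h_i-a_i.$$
Let $\kappa=\sum_i\kappa_i$.

**Lemma 3.5.** *Let $\ell\ge0$, and suppose that each device has $p_i=1$ or $\bar p_i\ge e^{-\ell}$. Then $0\le\kappa_i\le\ell$. Moreover, let $d=2\sqrt{(4+\ell)\kappa}$. Under $\frac12(P^++P^-)$, every decoder satisfies*
$$\Pr\big[\lambda|\tilde v_j-v_j|\ge A+\kappa-d\big]\ge\tfrac14e^{-\kappa-d}.$$

*Proof.* If $p_i\in\{0,1\}$, then $Z_i=0$ almost surely. So consider a device with $0<p_i<1$.

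Let $g(z)=e^{-z}-1+z\ge0$. Since $E_{Q^+}[e^{-Z_i}]=1$, we have $\kappa_i=E_{Q^+}[g(Z_i)]\ge0$. By (1), $\kappa_i\le x_i-a_i\le\ell$.

We use the inequality $z^2\le(2+z_+)g(z)$. For $z\le0$, it follows from $g(z)\ge z^2/2$. For $z>0$, the difference of the two sides is $(2+z)e^{-z}+z-2$, which vanishes at 0 and is increasing.

The variable $Z_i$ has four outcomes:
$$x_i-a_i\le\ell,\qquad -x_i-a_i\le0,\qquad -h_i-a_i\le0,\qquad h_i-a_i.$$
By (5), the last two are equally likely. Also $|h_i-a_i|\le h_i+a_i$. So the fourth outcome contributes no more to $E_{Q^+}[Z_i^2]$ than the third. Applying the inequality to the first three outcomes gives
$$E_{Q^+}[Z_i^2]\le(4+\ell)\kappa_i.$$
By independence and Chebyshev's inequality, $Q^+[|Z-\kappa|>d]\le1/4$.

On the event $\{\tilde v_j\le\hat v_j,\ |Z-\kappa|\le d\}$, we have $\lambda(v_j-\tilde v_j)\ge A+Z\ge A+\kappa-d$. Its $P^+$-probability is at least
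$$e^{-\kappa-d}\big(Q[\tilde v_j\le\hat v_j]-\tfrac14\big).$$
Under $P^-$, the mirror event has the same bound with $Q[\tilde v_j\ge\hat v_j]$. The two $Q$-probabilities sum to at least 1, so averaging proves the claim. □

**Theorem 3.6.** *Let the allowed inputs be those whose magnitudes lie in a finite set $\mathcal U$, with arbitrary signs. Let $0<\varepsilon\le1$ and $0<\delta\le1/2$, and assume*
$$L\ge100\,\varepsilon^{-2}\big(4+\ln(1+1/\varepsilon)\big).$$
*Suppose a rule-based scheme with rules $p_1,\dots,p_n$ is $(R,\delta)$-accurate under some decoder. Then some $\mathrm{Hyp}_{opt}$ scheme or threshold scheme is $((1+\varepsilon)R,\delta)$-accurate, and its rules satisfy*
$$p_i^*(u)\le(1+\varepsilon)p_i(u)\qquad\text{for all $i$ and all }u\in\mathcal U.$$

*Proof.* Put
$$\ell=\ln(1+1/\varepsilon),\quad\Delta=2\sqrt{(4+\ell)L},\quad L_0=L-\Delta-3,\quad L_1=L_0-\Delta-\ell.$$
The assumption gives $2\Delta+\ell+3\le0.41\,\varepsilon L$, so $(1+\varepsilon)L_1\ge L$.

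Raise to 1 every probability above $1/(1+\varepsilon)$. This costs a factor of at most $1+\varepsilon$. It preserves accuracy, because the decoder can discard values at random to simulate the old rules. From now on, $p_i$ denotes the raised rule, which satisfies the hypothesis of Lemma 3.5.

For $\mathbf u\in\mathcal U^n$, write $A(\lambda,\mathbf u)$ and $\kappa(\lambda,\mathbf u)$ for the quantities in that lemma. Both are continuous in $\lambda$. We claim that
$$\kappa(\lambda,\mathbf u)\le L_0\quad\Longrightarrow\quad\lambda R\ge A(\lambda,\mathbf u)+\kappa(\lambda,\mathbf u)-\Delta.\tag{7}$$

To see this, give every coordinate the magnitudes $\mathbf u$. Draw the signs of different coordinates independently from the mixture in Lemma 3.5. Let $\beta$ be the least possible probability of an error above $R$ on one coordinate.

The posterior factorizes over coordinates, so any decoder succeeds on all of them with probability at most $(1-\beta)^m$. Thus $(1-\beta)^m\ge1-\delta$, which gives $\beta\le2\delta/m=4e^{-L}$. If (7) failed, then $d\le\Delta$, and Lemma 3.5 would give $\beta\ge\frac14e^{3-L}>4e^{-L}$. This proves (7).

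Let $\alpha_i(\lambda)=\max_{u\in\mathcal U}a(\lambda u,p_i(u))$ and $A(\lambda)=\sum_i\alpha_i(\lambda)$. Call $\mathbf u$ *extremal at $\lambda$* if it attains all $n$ maxima. Let $E_-$ be the set of $\lambda>0$ at which some extremal vector has $\kappa\le L_0$. Define $E_+$ in the same way with $\kappa\ge L_0$.

Since $\mathcal U$ is finite, both sets are closed in $(0,\infty)$. Together they cover it, and $E_-$ contains all small $\lambda$.

*Case 1: $E_+$ is non-empty.* By connectedness, some $\lambda$ lies in both sets. Change one witnessing vector into the other, one device at a time. Every intermediate vector is extremal, and each step changes $\kappa$ by at most $\ell$. So some extremal vector has $L_0-\ell\le\kappa\le L_0$. By (7),
$$\lambda R\ge A(\lambda)+L_1.$$

Use $\mathrm{Hyp}_{opt}$ with this $\lambda$ and with $\alpha_i=\alpha_i(\lambda)$. Its probabilities are at most $p_i(u)$. This follows from Lemma 3.2 if $\alpha_i>0$, and from (1) if $\alpha_i=0$. By Theorem 3.1, its failure probability at radius $(1+\varepsilon)R$ is at most
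$$2me^{A(\lambda)-(1+\varepsilon)\lambda R}\le2me^{-(1+\varepsilon)L_1}\le\delta.$$

*Case 2: $E_+$ is empty.* Let $\theta_i$ be the largest $u\in\mathcal U$ with $p_i(u)<1$, or 0 if there is none. By (7) and (1), every $\lambda>0$ satisfies
$$\lambda R\ge A(\lambda)-\Delta\ge\lambda\sum_i\theta_i-n\ell-\Delta.$$
Letting $\lambda\to\infty$ gives $\sum_i\theta_i\le R$. The threshold scheme with these $\theta_i$ always has error at most $R$. It sends only values with $p_i(u)=1$. □

**Optimality of the family (Theorem 3.6):** The probabilities are compared value by value, so the bound on expected sample size holds on every input and every device. The required $L$ does not depend on $n$, $\mathcal U$ or the rules. It is large, however, so this is an asymptotic statement. At practical sizes, the exact statements are Lemma 3.2 and Theorem 3.4.

**Limitations of $\mathrm{Hyp}_{opt}$:** The devices must agree on $\lambda$, which depends on $\delta$ and on all the $C_i$. The sample size is also random.

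### 3.2 Adaptive Version

A device that does not know $\lambda$ can satisfy $a(\lambda|v|,p)\le\lambda^2C/2$ for all $\lambda$ at once. By Lemma 3.2, this holds exactly when its odds are at least $\Omega(v^2/C)$, where
$$\Omega(t)=\sup_{\alpha>0}\frac{\cosh\sqrt{2\alpha t}-\cosh\alpha}{\sinh\alpha}.\tag{8}$$
We compare $\Omega$ with the MinMax odds $t$ and with the simpler function $\omega(t)=2\sinh(t/2)$.

**Theorem 3.7.** *For $t>0$:*

1. *$\Omega(t)\ge t$, with equality if and only if $t\le\sqrt3$.*
2. *$\omega(t)-\tanh(t/4)\le\Omega(t)\le\omega(t)$.*
3. *$\dfrac{\omega(t)}{1+\omega(t)}\le\dfrac98\cdot\dfrac t{1+t}$.*

*Proof.* (1) The ratio in (8) tends to $t$ as $\alpha\to0$. Moreover,
$$\cosh\alpha+t\sinh\alpha-\cosh\sqrt{2\alpha t}=\sum_{k\ge2}\frac{\alpha^k}{k!}\Big(t^{\,k\bmod2}-\frac{t^k}{(2k-1)!!}\Big).$$
If $t\le\sqrt3$, every coefficient is non-negative, because $3^{\lfloor k/2\rfloor}\le(2k-1)!!$. If $t>\sqrt3$, the coefficient of $\alpha^2$ is negative, so the ratio exceeds $t$ for small $\alpha$.

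(2) The lower bound is the value of the ratio at $\alpha=t/2$. For the upper bound, apply Cauchy–Schwarz to the power series of $\sinh$ to get $\sinh^2\sqrt{\alpha t/2}\le\sinh\alpha\,\sinh(t/2)$. Hence
$$\cosh\sqrt{2\alpha t}=1+2\sinh^2\sqrt{\alpha t/2}\le\cosh\alpha+\omega(t)\sinh\alpha.$$

(3) With $y=t/2$, the claim is $(4-y)\sinh(y)/y\le9/2$. This is immediate for $y\ge4$. For $y\le1$, the left side is at most $(4-y)(1+y^2/5)\le4$.

For $1\le y<4$, it is at most $(4-y)e^y/(2y)$. This function has logarithmic derivative $1-\frac1y-\frac1{4-y}\le0$, so it is at most $3e/2<9/2$. □

**Theorem 3.8.** *Consider rule-based schemes on real inputs.*

1. *Suppose the odds of $p_i(u)$ are at least $\Omega(u^2/C_i)$ for all $i$ and $u>0$. Then, for every $R>0$, the hyperbolic decoder with $\lambda=R/\sigma^2$ satisfies*
$$\Pr[|\hat v_j-v_j|\ge R]\le2e^{-R^2/(2\sigma^2)}.\tag{9}$$
2. *Suppose all devices use one rule $p$, whose odds at some $u>0$ are below $\Omega(u^2/C)$. Then, for all large $n$, there is an $R>0$ at which no decoder satisfies (9) with $\sigma^2=nC$ on all inputs.*

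*Proof.* (1) We have $A_j\le\lambda^2\sigma^2/2$, so Theorem 3.1 gives (9).

(2) Here $p(u)<1$. By Lemma 3.2, some $\lambda$ has $a_1:=a(\lambda u,p(u))>\lambda^2C/2$. Give every device the magnitude $u$, and put $\rho=(a_1+\kappa_1)/\lambda>0$.

Apply Lemma 3.5 with $\ell=-\ln(1-p(u))$. For every decoder and some choice of signs, the error is at least $R=n\rho-O(\sqrt n)$ with probability at least $e^{-n\kappa_1-O(\sqrt n)}$. But
$$\kappa_1=\lambda\rho-a_1<\lambda\rho-\frac{\lambda^2C}2\le\frac{\rho^2}{2C}.$$
For large $n$, this contradicts (9). □

**Price of no coordination (Theorems 3.7 and 3.8):** The MinMax probability is already necessary and sufficient for Gaussian tails when $v^2\le\sqrt3\,C$. Only larger values need more.

At $v^2=6C$, MinMax Sampling uses probability $6/7$, while part (2) of Theorem 3.7 forces at least $0.950$. The worst-case factor needed is therefore between $1.108$ and $9/8$.

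Since $\Omega(t)\ge t$, the same messages also give the usual unbiased estimate, with variance at most $\sigma^2$.

We now fix the sample size, using order sampling [5] and the conditioning argument of [1, 6, 7].

**Sampling process of $\mathrm{Hyp}_{adp}$:** Let $1\le K_i<m$. Device $i$ draws independent uniform numbers $r_{i,j}\in(0,1)$ and computes the priorities
$$q_{i,j}=\frac{v_{i,j}^2}{2\operatorname{arsinh}\big(r_{i,j}/(2-2r_{i,j})\big)}.$$
Let $T_i$ and $T_i'$ be the $K_i$-th and $(K_i+1)$-th largest priorities. The device sends both numbers, together with all values whose priority exceeds $T_i'$.

Almost surely this is exactly $K_i$ values, or all non-zero values if there are fewer. Linear-time selection gives running time $O(m)$.

**Decoding process of $\mathrm{Hyp}_{adp}$:** Let $\tau_{i,j}=T_i'$ if $v_{i,j}$ was sent, and $\tau_{i,j}=T_i$ otherwise. Put $\sigma_j^2=\sum_i\tau_{i,j}$. Apply (4) with $\lambda=\sqrt{2L}/\sigma_j$ and with odds $\omega(v_{i,j}^2/\tau_{i,j})$. A received value with $\tau_{i,j}=0$ is added unchanged.

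Let $C_i(k)$ be the optimal MinMax variance of device $i$ at expected sample size $k$. It solves $\sum_jv_{i,j}^2/(v_{i,j}^2+C)=k$, and it is 0 if the device has at most $k$ non-zero values.

**Theorem 3.9.** *On every real input, $\mathrm{Hyp}_{adp}$ has the following properties.*

1. *With probability at least $1-\delta$, we have $|\hat v_j-v_j|\le\sigma_j\sqrt{2L}$ for all $j$.*
2. *Suppose $k_i=\frac89\big(K_i-\sqrt{2K_i\ln(n/\delta)}\big)$ is positive for all $i$. With probability at least $1-\delta$, we have $\sigma_j^2\le\sum_iC_i(k_i)$ for all $j$.*

*Proof.* For $C>0$, the event $q_{i,j}>C$ is the event $r_{i,j}/(1-r_{i,j})<\omega(v_{i,j}^2/C)$. Its odds are therefore $\omega(v_{i,j}^2/C)$.

(1) Fix $j$, and condition on all $r_{i,l}$ with $l\ne j$. Whether or not $v_{i,j}$ is sent, $\tau_{i,j}$ is the $K_i$-th largest of the other priorities on device $i$. So all the $\tau_{i,j}$, and hence $\lambda$, are now fixed.

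The value $v_{i,j}$ is sent exactly when $q_{i,j}>\tau_{i,j}$, independently across devices. Devices with $\tau_{i,j}=0$ contribute no error. Since $\omega\ge\Omega$, inequality (9) bounds the conditional failure probability by $2e^{-L}=\delta/m$. A union bound over $j$ proves the claim.

(2) If $C_i(k_i)=0$, then $T_i=0$. Otherwise, let $N$ count the priorities above $C_i(k_i)$ on device $i$. It is a sum of independent indicators, and Theorem 3.7 gives $E[N]\le\mu:=9k_i/8$. By the Chernoff bound,
$$\Pr[T_i>C_i(k_i)]=\Pr[N\ge K_i]\le e^{-(K_i-\mu)^2/(2K_i)}=\delta/n.$$
Since $\tau_{i,j}\le T_i$, a union bound over $i$ finishes the proof. □

**Certified error (Theorem 3.9):** The central device can compute the bound in part (1) from the messages alone. The local devices need to know neither $\delta$ nor anything about each other.

### 3.3 Limits of Outlier Elimination

MinMax Sampling makes two kinds of large error. A tiny value may be sent and greatly inflated, or a large value may be missed. A decoder can repair the first kind but not the second.

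**Theorem 3.10.** *Let $n,k$ be positive integers with $nk\ge2$, let $m=(n+2)k$, and let $C>0$. Suppose each value is sent independently with probability $v^2/(v^2+C)$. For every decoder, there is an input with expected sample size below $2k$ on each device, on which*
$$\Pr\Big[\|\tilde V-V\|_\infty\ge\sqrt{(nk-1)C}\Big]>0.3.$$

*Proof.* Give each device $k$ private coordinates with $v^2=(nk-1)C$, on which all other devices hold 0. On the remaining $2k$ coordinates, every device has $v^2=C$. The expected sample size is $2k-1/n$.

Choose all signs uniformly at random. Each of the $nk$ private values is missed with probability $1/(nk)$. So at least one is missed with probability at least $1-1/e$.

Given the messages, the sign of the first missed private value is uniform. The error on that coordinate is therefore at least $\sqrt{(nk-1)C}$ with probability at least $1/2$. Since $(1-1/e)/2>0.3$, some choice of signs gives the claim. □

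**Size of the gap (Theorem 3.10):** On the same inputs, the rule with odds $\omega(v^2/C)$ sends at most $9/8$ times as many values in expectation. Its maximum error is at most $\sqrt{2nCL}$ with probability $1-\delta$. For constant $\delta$, this is smaller by a factor of order $\sqrt{k/\ln m}$.

## 4 APPLICATIONS

**Federated Learning:** Suppose values are sent independently with odds at least $\Omega(v^2/C_i)$. Let $w_{i,j}$ be any weights that do not depend on the sampling, such as dataset sizes or a query direction. Put $s^2=\sum_{i,j}w_{i,j}^2C_i$, and assume $s>0$.

Estimate $\sum w_{i,j}v_{i,j}$ by summing $\psi_\lambda(w_{i,j}v_{i,j},p_{i,j})$ over the received values, with $\lambda=R/s^2$. Apply Theorem 3.1, treating each pair $(i,j)$ as a device. The error exceeds $R$ with probability at most $2e^{-R^2/(2s^2)}$. The devices need not know the weights.

**Distributed State Aggregation:** All our upper bounds apply to non-negative counts. If the maximum error is at most $R$, the reported top $k$ contains every key whose value exceeds the $(k+1)$-th largest by more than $2R$. Theorem 3.9 supplies such an $R$ from the messages.

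**Hierarchical Aggregation:** Let every non-root device apply $\mathrm{Hyp}_{opt}$ to the sum of its own vector and its children's decoded summaries. Use one $\lambda$, and fix the $C_i$ in advance.

The error at the root is the sum of the errors on the links. Conditional on the earlier links, each link has exponential moments at most $e^{\alpha_i}$. So the error bound of Theorem 3.3 holds, with $\sigma^2$ summed over all non-root devices. The sample size of an inner device depends on what it receives.

## 5 RELATED WORK

**Sampling algorithms:** The aggregation problem, the MinMax rule and the idea of outlier elimination come from [1]. H-sampling [2] optimizes fixed sampling rules under a variance constraint. Wolfrath and Chandra [3] show that leaving MinMax samples uninflated can reduce the mean squared error when there are few devices. Thorup [8] proves tail bounds for the unbiased priority sampling estimator. These works do not determine the least sampling probability needed for a given tail bound.

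**Robust estimation:** The idea of shrinking rare large terms logarithmically, at a scale set by the confidence level, is Catoni's [4]. Sakhi et al. [9] develop it for inverse-probability weights and optimize an upper bound within a class of estimators. Decoder (4) belongs to this line of work. We add its exact form, its optimality among all decoders, and the joint optimization with the sampling rule.

**Minimax theory:** Aronow and Lopatto [10] prove that unbiased estimators of a total with $|v_i|\le u_i$ have worst-case variance at least $\sum_iu_i^2\bar p_i/p_i$. The bound is attained under pairwise independent sampling. For $p>0$,
$$a(\lambda u,p)=\frac{\lambda^2u^2\bar p}{2p}+O(\lambda^4),$$
so Theorem 3.4 is an exponential-moment counterpart of their result that does not assume unbiasedness.

Pairing an additive estimator with two hard distributions follows Juditsky and Nemirovski [11], whose general theory is tight up to constant factors. Sign symmetry lets us solve this case exactly. The tilting step in Lemma 3.5 is the classical change-of-measure argument for large deviations.

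## 6 CONCLUSION

MinMax samples do not support Gaussian tails under any decoder, but a small change to the sampling rule does. The hyperbolic decoder is exactly minimax for exponential moments. Among fixed rules on finite value sets, the hyperbolic rules and their threshold limit are asymptotically optimal for maximum error. Gaussian tails at all confidence levels cost at most $9/8$ of the MinMax sample size in expectation, and they require no change for values with $v^2\le\sqrt3\,C$.

Our lower bounds assume signed inputs, independent devices and sampling based on magnitudes. We leave open the optimal rules for non-negative inputs and for devices that share randomness.
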